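# An elementary proof of asymptotic normality in copula-based median regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Braekers and Van Keilegom (2009) link the error and the covariate of a nonparametric median regression by a parametric copula. Their main theorem states that the pseudo-likelihood estimator of the copula parameter is asymptotically normal. We give a short, self-contained proof in which one second-moment inequality replaces the entropy calculations and the theory of residual empirical processes.

We assume their conditions and those that their proof uses without listing them: an interior, non-exceptional true parameter, a conditional density bounded away from zero at the median, and a Lipschitz score with bounded second derivatives off finitely many lines. One marginal density in their variance formula must be replaced by a conditional density. An example shows that this correction is necessary.

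**Keywords:** Bahadur representation; Copulas; Leave-one-out; Median regression; Pseudo-likelihood; Residual ranks.

**MSC Classification:** Primary: 62G08, Secondary: 62G20, 62F12, 62H05

## 1 Introduction

Let a response $Y$ and a scalar covariate $X$ satisfy

$$Y=m(X)+\varepsilon,\qquad \text{med}(\varepsilon|X)=0,\qquad (\varepsilon,X)\sim\mathcal C_{\theta_0}(F_\varepsilon(\cdot),F_X(\cdot)).\tag{1.1}$$

The function $m$ and the marginals $F_\varepsilon,F_X$ are unknown, and the copula belongs to a family indexed by a compact set $\Theta\subset\mathbb R^p$. Braekers and Van Keilegom (2009), henceforth BVK, estimate $\theta_0$ by applying the pseudo-likelihood method of Genest, Ghoudi and Rivest (1995) to the residuals of a kernel median. Their Theorem 3.1 gives the limit law of this estimator.

The difficulty is that the rank of a residual is a sum of indicators whose thresholds depend on the whole sample. BVK handle this by working uniformly over a class of possible estimators. They use three theorems of Chen, Linton and Van Keilegom (2003), bracketing bounds for monotone and Hölder classes, a uniform Bahadur representation, and the expansion of the residual distribution function of Akritas and Van Keilegom (2001). We know of no other proof. Related results concern errors independent of the covariate. Omelka, Hudecová and Neumeyer (2019) treat pseudo-likelihood after parametric regression, and Müller, Schick and Wefelmeyer (2004) expand a smoothed residual distribution function by means of degenerate U-processes.

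Our proof needs no function classes. Once the kernel median is linearized, a single observation moves each threshold by at most $\kappa=O((nh)^{-1})$, where $h$ is the bandwidth. Two centred indicators then have covariance $O(\kappa^2)$, which is negligible. The score therefore reduces to one triple sum, whose three projections give the influence function. Beyond the law of large numbers and the central limit theorem, we quote only Bernstein's inequality and Kolmogorov's rate for the ordinary empirical distribution function.

The ingredients have a history. The linearization follows Bahadur (1966). The projection is that of Hoeffding (1948), used with kernels depending on $n$ as in Powell, Stock and Stoker (1989). The last step follows Pakes and Pollard (1989). Bounding second moments by leaving out observations goes back to Rogers and Wagner (1978) and, in semiparametrics, to Schick (1987).

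The closest work is the "double centering" argument of Chen, Syrgkanis and Austern (2022), whose covariance identity we use. They finish with the Cauchy–Schwarz inequality, which for our indicators gives only $O(\kappa)$. We obtain $O(\kappa^2)$ by observing that the two factors have independent majorants. See also Chatterjee, Diaconis and Holmes (2025) for leave-two-out bounds for random sets.

Section 2 recalls the estimator and Section 3 states the theorem. Section 4 shows that the variance printed in BVK needs correcting. The Appendix contains the whole proof.

## 2 The estimator

Let $Z_i=(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $Z=(X,Y)$. For a probability density $K$ and a bandwidth $h=h_n$, put $K_h(t)=K(t/h)/h$. The Nadaraya–Watson median is

$$\hat m(x)=\inf\{y:S_n(x,y)\ge0\},\qquad S_n(x,y)=\frac1n\sum_{k=1}^nK_h(x-X_k)\{I(Y_k\le y)-\tfrac12\}.$$

With $\hat\varepsilon_i=Y_i-\hat m(X_i)$, the normalized ranks

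$$\hat U_i=\frac1{n+1}\sum_{j=1}^nI(\hat\varepsilon_j\le\hat\varepsilon_i),\qquad \hat V_i=\frac1{n+1}\sum_{j=1}^nI(X_j\le X_i)$$

estimate the copies $U_i,V_i$ of $U=F_\varepsilon(\varepsilon)$ and $V=F_X(X)$. Let $c_\theta$ be the copula density and $d_\theta=\partial\log c_\theta/\partial\theta$ the score. Set

$$G_n(\theta)=\frac1n\sum_{i=1}^nd_\theta(\hat U_i,\hat V_i),\qquad G(\theta)=E\,d_\theta(U,V),$$

so that $G(\theta_0)=0$. As in Section 3 of BVK, $\hat\theta$ is a minimizer of $\|G_n(\theta)\|$ over $\Theta$. This covers every solution of the pseudo-likelihood equation $G_n(\theta)=0$.

## 3 Asymptotic properties

Write $F(y|x)$ and $f(y|x)$ for the conditional distribution function and density of $Y$. The conditions listed by BVK are these.

**(A1)** (i) $nh^4\to0$, and $nh^{3+\delta}/\log(1/h)\to\infty$ for some $\delta>0$. (ii) $K$ is symmetric, compactly supported and of class $C^2$. (iii) The support $R_X$ of $X$ is a closed interval.

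**(A2)** Outside finitely many exceptional values of $u$, $v$ and $\theta$, the score $d_\theta(u,v)$ has two derivatives in $(u,v)$ and one in $\theta$, all jointly continuous.

**(A3)** (i) On $R_X$, $F_X$ is of class $C^3$ and $\inf f_X>0$. (ii) $F(y|x)$ has bounded continuous partial derivatives up to order two.

**(A4)** (i) $\inf_{\|\theta-\theta_0\|>\eta}\|G(\theta)\|>0$ for every $\eta>0$. (ii) The derivative $\Gamma$ of $G$ at $\theta_0$ is invertible.

Their proof also uses the following conditions tacitly (see Remark 3.1).

**(T)** (i) $\theta_0$ is interior to $\Theta$ and is not an exceptional value. (ii) $\inf_xf(m(x)|x)>0$. (iii) $d_\theta(u,v)$ is Lipschitz in $(\theta,u,v)$, and the second derivatives of $d_{\theta_0}$ in (A2) are bounded.

Put $d=d_{\theta_0}$, $A=\partial_ud(U,V)$ and $B=\partial_vd(U,V)$. Let $q(e|x)=f(m(x)+e|x)$ be the conditional error density, so that $f_\varepsilon(e)=E\,q(e|X)$.

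**Theorem 3.1** *Under (A1)–(A4) and (T),*

$$n^{1/2}(\hat\theta-\theta_0)\xrightarrow{d}N(0,\Gamma^{-1}\Sigma\,\Gamma^{-1}),\qquad \Sigma=\mathrm{Var}\{d(U,V)+r(Z)+w(X)\xi(Z)\},$$

*where*

$$\begin{aligned}
r(x,y)&=E\big[A\{I(y-m(x)\le\varepsilon)-U\}+B\{I(x\le X)-V\}\big],\\
w(x)&=E[A\,q(\varepsilon|x)]-E[A\,f_\varepsilon(\varepsilon)\,|\,X=x],\\
\xi(x,y)&=\frac{\frac12-I(y\le m(x))}{f(m(x)|x)}.
\end{aligned}$$

**Remark 3.1.** Each part of (T) is used in BVK. Part (i) is needed to linearize in $\theta$ when applying Theorem 2 of Chen, Linton and Van Keilegom (2003). Part (ii) is needed to divide by $f(m(x)|x)$ uniformly in $x$. In part (iii), the Lipschitz property is their display (A.4), and the bound on second derivatives is how they control the Taylor remainder in their display (A.1).

Some bound is unavoidable, since (A2) alone does not make the expectations in the theorem finite. Kinks along the exceptional lines are allowed. Scores that jump or are unbounded are covered neither by their proof nor by ours.

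**Remark 3.2.** The formula printed in BVK is the one above with $w$ replaced by

$$\tilde w(x)=E[A\,f_\varepsilon(\varepsilon)]-E[A\,f_\varepsilon(\varepsilon)\,|\,X=x].$$

That is, their function $\varphi(x,y,e)$ contains $f_\varepsilon(e)$ where $q(e|x)$ is required. The two densities agree when $\varepsilon$ and $X$ are independent, which is the setting of the expansion that BVK quote. Section 4 shows that the variances can differ otherwise.

**Remark 3.3.** The entropy argument in BVK requires $\hat m$ to be differentiable, although the estimator as defined takes its values among $Y_1,\dots,Y_n$. Our proof needs no smoothness of $\hat m$. It also works when $K$ is bounded rather than $C^2$, and when the lower bound on $h$ is weakened to $nh^3/(\log n)^6\to\infty$.

## 4 Example: the two variance formulas differ

This section is not used in the proof. Let $m=0$, let $X$ be uniform on $[0,1]$, and take $\Theta=[-\frac12,\frac12]$ and

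$$c_\theta(u,v)=1+\theta\phi(u)\chi(v),\qquad \phi(u)=\cos2\pi u,\quad \chi(v)=2v-1.$$

Let $F_\varepsilon$ solve $F_\varepsilon'=J(F_\varepsilon)$ with $F_\varepsilon(0)=\frac12$, where $J(u)=u(1-u)(2-u)$. Since $\int_0^{1/2}\phi=0$, model (1.1) holds. The score and $F(y|x)$ are smooth with bounded derivatives, $c_\theta\ge\frac12$, and $G'(\theta)=-E\,d_\theta(U,V)^2<0$. So all our conditions hold for any $K$ and $h$ as in (A1).

Write $\theta$ for $\theta_0$, and put

$$a_j=\int_0^1\phi^j\phi'J\,du=\int_0^{1/2}\phi(u)^j\phi'(u)\,u(1-u)(1-2u)\,du.$$

Both $a_0$ and $a_2$ are negative. We have $A=\phi'(U)\chi(V)/c_\theta(U,V)^2$, $f_\varepsilon(\varepsilon)=J(U)$ and $q(\varepsilon|x)=J(U)c_\theta(U,x)$. Since $\int\chi=0$ and $\int\chi^2=\frac13$, as $\theta\to0$ we get, uniformly in $x$,

$$\tilde w(x)=-a_0\chi(x)+O(\theta),$$

$$w(x)-\tilde w(x)=\theta\chi(x)\iint\frac{(\phi\phi'J)(u)\chi(v)}{c_\theta(u,v)}\,du\,dv=-\tfrac13\theta^2a_2\chi(x)+O(\theta^3).$$

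The reflection $U\mapsto1-U$ preserves the law of $(U,V)$, fixes $d(U,V)$ and $B$, and changes the signs of $A$ and $\xi$. Hence it also fixes $r$. Thus $d+r$ is uncorrelated with both $w\xi$ and $\tilde w\xi$. Finally $\xi^2=\frac{16}9+O(\theta)$. The printed variance $\tilde\Sigma$ therefore satisfies

$$\Sigma-\tilde\Sigma=E\big[\{w(X)^2-\tilde w(X)^2\}\xi(Z)^2\big]=\tfrac{32}{81}a_0a_2\theta^2+O(\theta^3),$$

which is positive for all small $\theta\ne0$.

## Appendix: Proofs

Throughout, $n$ is large. Constants $C$ and $O(\cdot)$ terms are uniform in $n$, in $x$ and in all indices. Rescaling $h$, we take $K$ to be supported in $[-1,1]$. Put $\rho=(nh)^{-1/2}\log n$. By (A1)(i), $nh^3$ exceeds a positive power of $n$ and $nh^4\to0$, so

$$\rho=o(h),\qquad (nh)^{-1}\le\rho^2,\qquad h^2+\rho^{3/2}=o(n^{-1/2}).\tag{A.1}$$

We use two classical facts about i.i.d. samples.

- *Bernstein's inequality.* An average of $n$ variables with absolute value at most $b$ and variance at most $\sigma^2$ deviates from its mean by more than $t$ with probability at most $2\exp\{-nt^2/(2\sigma^2+2bt)\}$.
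- *Kolmogorov's bound.* The empirical distribution function is uniformly within $O_P(n^{-1/2})$ of the true one.

The first lemma takes the place of the empirical process theory.

**Lemma A.1** *Let $e_1,\dots,e_N$ be independent, with distribution functions $Q_j$ and densities bounded by $M$. Let $T_j$ be a function of $(e_k)_{k\ne j}$ that changes by at most $\kappa$ when one argument is changed. Put $\zeta_j(t)=I(e_j\le t)-I(e_j\le0)-Q_j(t)+Q_j(0)$. Then*

$$E\Big\{\sum_j\zeta_j(T_j)\Big\}^2\le M\sum_jE|T_j|+(3MN\kappa)^2.$$

**Proof.** Given the other variables, $\zeta_j(T_j)$ is, up to sign, the centred indicator of an interval of length $|T_j|$. Hence $E\zeta_j(T_j)^2\le ME|T_j|$.

For $j\ne k$, condition on all variables except $e_j$ and $e_k$. Then $T_j$ is a function of $e_k$ alone, and $T_k$ of $e_j$ alone. Let $t_j,t_k$ be their values at $0$. Integrating first over $e_k$ shows that $\zeta_j(t_j)\zeta_k(T_k)$ and $\zeta_j(t_j)\zeta_k(t_k)$ have mean zero. By symmetry, so does $\zeta_j(T_j)\zeta_k(t_k)$. Therefore

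$$E[\zeta_j(T_j)\zeta_k(T_k)]=E\big[\{\zeta_j(T_j)-\zeta_j(t_j)\}\{\zeta_k(T_k)-\zeta_k(t_k)\}\big].$$

In absolute value, the factors are at most $I(|e_j-t_j|\le\kappa)+M\kappa$ and $I(|e_k-t_k|\le\kappa)+M\kappa$. These bounds are independent, and each has mean at most $3M\kappa$. ∎

Next we linearize $\hat m$. Let

$$S(x,y)=E\,S_n(x,y)=\int_{R_X}K_h(x-z)\{F(y|z)-\tfrac12\}f_X(z)\,dz.$$

The interval $R_X$ is bounded by (A3)(i), and for $x\in R_X$ it carries at least half the mass of $K_h(x-\cdot)$. So (A3) and (T)(ii) show that $S$ has two bounded derivatives in $y$ and that $\partial_yS(x,m(x))\ge1/C$.

The function $z\mapsto\{F(m(x)|z)-\frac12\}f_X(z)$ vanishes at $x$ and has two bounded derivatives. Thus $S(x,m(x))=O(h)$. By the symmetry of $K$, this improves to $O(h^2)$ when $x$ is at least $h$ from the endpoints of $R_X$. Hence the monotone function $S(x,\cdot)$ has a unique zero $m_h(x)$, and

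$$\sup_x|m_h(x)-m(x)|=O(h),\qquad E|m_h(X)-m(X)|=O(h^2).\tag{A.2}$$

The slope $s(x)=\partial_yS(x,m_h(x))$ is at least a constant $s_0>0$. It equals $f_X(x)f(m(x)|x)+O(h)$ when $x$ is at least $h$ from the endpoints. Define

$$\psi(x,Z_k)=\frac{K_h(x-X_k)\{\frac12-I(Y_k\le m_h(x))\}}{s(x)},\qquad \Lambda(x)=\frac1n\sum_k\psi(x,Z_k),$$

and $L_i=m_h(X_i)-m(X_i)+\Lambda(X_i)$. Then $E\psi(x,Z)=0$, $|\psi|\le C/h$ and $E\psi(x,Z)^2\le C/h$. In particular $E|L_i|\le C\{h+(nh)^{-1/2}\}\le Ch$.

**Lemma A.2** *Under the conditions of Theorem 3.1, there are events $\Omega_n$ with $P(\Omega_n)\to1$ on which, for all $i$,*

$$|L_i|\le Ch,\qquad |\hat m(X_i)-m(X_i)-L_i|\le C\rho^{3/2}.$$

**Proof.** Fix $x$, and put $D(t)=(S_n-S)(x,m_h(x)+t)$ for $|t|\le2\rho/s_0$. The summands of $D(0)$ and of $D(t)-D(0)$ are bounded by $C/h$. Their variances are at most $C/h$ and $C\rho/h$, respectively. Since $nh\rho^2=(\log n)^2$, Bernstein's inequality shows that each of the bounds

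$$|D(0)|\le\rho,\qquad |D(t)-D(0)|\le\rho^{3/2}$$

fails with probability at most $2\exp\{-(\log n)^2/C\}$.

Impose these bounds at $n$ equally spaced values of $t$, including the endpoints. As $S_n$ is monotone and $S$ is Lipschitz in $y$, the second bound then holds on the whole interval with $2\rho^{3/2}$ on the right. Now $D(0)=-s(x)\Lambda(x)$ and $S(x,m_h(x)+t)=s(x)t+O(\rho^2)$. So $|\Lambda(x)|\le\rho/s_0$ and

$$S_n(x,m_h(x)+t)=s(x)\{t-\Lambda(x)\}+O(\rho^{3/2}),\qquad |t|\le2\rho/s_0.\tag{A.3}$$

To take $x=X_i$, apply this to the sample in which $Z_i$ is replaced by an independent copy. Restoring $Z_i$ changes $S_n$ and $\Lambda$ by $O((nh)^{-1})=O(\rho^2)$. Thus (A.3) and $|\Lambda(x)|\le\rho/s_0+O(\rho^2)$ hold at every $x=X_i$, except with probability at most $Cn^2\exp\{-(\log n)^2/C\}\to0$.

The first claim now follows from (A.1) and (A.2). For a large constant $C'$, expression (A.3) is negative at $t=\Lambda(x)-C'\rho^{3/2}$ and positive at $t=\Lambda(x)+C'\rho^{3/2}$. So $\hat m(x)-m_h(x)$ lies between these two values, which is the second claim. ∎

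The two lemmas combine to expand the residual ranks.

**Lemma A.3** *Under the conditions of Theorem 3.1,*

$$\hat U_i=\frac1n\sum_j\big\{I(\varepsilon_j\le\varepsilon_i)+q(\varepsilon_i|X_j)(L_j-L_i)\big\}+R_i,\qquad \frac1n\sum_i|R_i|=o_P(n^{-1/2}).$$

**Proof.** Fix $i$, and condition on $X_1,\dots,X_n$ and $\varepsilon_i$. The variables $e_j=\varepsilon_j-\varepsilon_i$, $j\ne i$, are independent. Their densities $q(\varepsilon_i+\cdot\,|X_j)$ are uniformly bounded and uniformly Lipschitz.

Let $T_j^\pm$ be $L_j-L_i\pm C'\rho^{3/2}$, with the summand $k=j$ deleted from both $\Lambda(X_j)$ and $\Lambda(X_i)$. The deletion changes the value by $O((nh)^{-1})$. Now $T_j^\pm$ does not involve $e_j$, and Lemma A.1 applies with $\kappa=C/(nh)$. Put $W_i^\pm=n^{-1}\sum_{j\ne i}\zeta_j(T_j^\pm)$. Averaging over the conditioning and using $E|T_j^\pm|\le Ch$ gives

$$E(W_i^\pm)^2\le C\{h/n+(nh)^{-2}\}=o(1/n).\tag{A.4}$$

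On $\Omega_n$, if the constant $C'$ is large enough, Lemma A.2 gives

$$I(e_j\le T_j^-)\le I(\hat\varepsilon_j\le\hat\varepsilon_i)\le I(e_j\le T_j^+).$$

On the same event $T_j^\pm=O(h)$, so expanding $Q_j$ at $0$ gives

$$I(e_j\le T_j^\pm)=I(\varepsilon_j\le\varepsilon_i)+q(\varepsilon_i|X_j)(L_j-L_i)+\zeta_j(T_j^\pm)+O(h^2+\rho^{3/2}).$$

Average over $j$. The term $j=i$ and the divisor $n+1$ cost $O(1/n)$. Hence $|R_i|\le|W_i^+|+|W_i^-|+C(h^2+\rho^{3/2})$ on $\Omega_n$. The claim follows from (A.1), (A.4) and Markov's inequality. ∎

**Proof of Theorem 3.1.**

*Step 1: reduction to a triple sum.* On $\Omega_n$ we have $\max_j|\hat\varepsilon_j-\varepsilon_j|\le Ch$. So, up to $1/n$, $\hat U_i$ lies between the values at $\varepsilon_i\pm2Ch$ of the empirical distribution function of the true errors. Since $F_\varepsilon$ is Lipschitz and $n^{-1/2}=o(h)$, Kolmogorov's bound gives, with probability tending to one,

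$$\max_i\big(|\hat U_i-U_i|+|\hat V_i-V_i|\big)\le Ch.\tag{A.5}$$

Call $i$ *$\eta$-bad* if $U_i$ or $V_i$ is within $\eta$ of $0$, $1$ or an exceptional value. This has probability $O(\eta)$. Expand $d(\hat U_i,\hat V_i)$ to first order at $(U_i,V_i)$. By (T)(iii), the remainder is $O(h)$ if $i$ is $Ch$-bad and $O(h^2)$ otherwise. Writing $A_i,B_i$ for the copies of the bounded variables $A,B$, we obtain

$$G_n(\theta_0)=\frac1n\sum_i\big\{d(U_i,V_i)+A_i(\hat U_i-U_i)+B_i(\hat V_i-V_i)\big\}+O_P(h^2).$$

Insert Lemma A.3. By (A.2), the terms containing $m_h-m$ contribute $O_P(h^2)$. Hence

$$G_n(\theta_0)=n^{-3}\sum_{i,j,k}\Phi(Z_i,Z_j,Z_k)+o_P(n^{-1/2}),$$

where

$$\begin{aligned}
\Phi(Z_1,Z_2,Z_3)={}&d(U_1,V_1)+A_1\{I(\varepsilon_2\le\varepsilon_1)-U_1\}+B_1\{I(X_2\le X_1)-V_1\}\\
&+A_1\,q(\varepsilon_1|X_2)\{\psi(X_2,Z_3)-\psi(X_1,Z_3)\}.
\end{aligned}$$

*Step 2: projection.* The kernel $\Phi$ has mean zero and is bounded by $C/h$. Let $\Phi_\ell(Z_\ell)$ be its conditional mean given $Z_\ell$. From $E\psi(x,Z)=0$ and $E\,q(e|X)=f_\varepsilon(e)$ we get $\Phi_1(Z)=d(U,V)$, $\Phi_2=r$ and

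$$\Phi_3(x,y)=\int_{R_X}K_h(z-x)\,\frac{w(z)f_X(z)}{s(z)}\,\{\tfrac12-I(y\le m_h(z))\}\,dz.$$

Subtract $\Phi_1(Z_i)+\Phi_2(Z_j)+\Phi_3(Z_k)$ from each term of the triple sum. The $O(n^2)$ terms with a repeated index contribute $O((nh)^{-1})$ to the average. The remaining terms are centred given any one of their arguments, so two of them are uncorrelated unless they share at least two indices. There are $O(n^4)$ such pairs, so these terms contribute $O((nh)^{-1})$ in $L^2$. Thus

$$G_n(\theta_0)=\frac1n\sum_i(\Phi_1+\Phi_2+\Phi_3)(Z_i)+o_P(n^{-1/2}).$$

It remains to find the limit of $\Phi_3$. By the implicit function theorem, $m$ is continuous. Writing the conditional expectation in $w$ as an integral gives

$$w(x)=E\big[\{A-\partial_ud(U,F_X(x))\}\,q(\varepsilon|x)\big].$$

So $w$ is bounded and, by dominated convergence, continuous outside a finite set. Hence $\Phi_3$ is uniformly bounded. It tends to $w(x)\xi(x,y)$ whenever $x$ is an interior continuity point of $w$ and $y\ne m(x)$. The centred variable $\Phi_3(Z)-w(X)\xi(Z)$ therefore has variance tending to zero. By the central limit theorem,

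$$n^{1/2}G_n(\theta_0)=n^{-1/2}\sum_i\{d(U_i,V_i)+r(Z_i)+w(X_i)\xi(Z_i)\}+o_P(1)\xrightarrow{d}N(0,\Sigma).\tag{A.6}$$

*Step 3: from the score to the estimator.* The Lipschitz property, (A.5) and the law of large numbers on finite nets of $\Theta$ give $\sup_\theta\|G_n(\theta)-G(\theta)\|=o_P(1)$. Since $\|G_n(\hat\theta)\|\le\|G_n(\theta_0)\|=o_P(1)$, condition (A4)(i) shows that $\hat\theta$ is consistent.

Let $\dot d$ be the derivative of $d_\theta$ in $\theta$ at $\theta_0$. By dominated convergence $\Gamma=E\,\dot d(U,V)$, and this matrix is symmetric because $\dot d$ is a Hessian. Let $\theta_n\to\theta_0$ in probability, fix $\eta>0$, and consider

$$d_{\theta_n}(\hat U_i,\hat V_i)-d(\hat U_i,\hat V_i)-\dot d(U_i,V_i)(\theta_n-\theta_0).$$

By (A2), (T)(i), (A.5) and uniform continuity, this is $o_P(\|\theta_n-\theta_0\|)$ uniformly over the indices that are not $\eta$-bad. The other indices form a proportion at most $C\eta+o_P(1)$, and for them its norm is at most $C\|\theta_n-\theta_0\|$. Averaging over $i$ and letting $\eta\downarrow0$ gives

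$$G_n(\theta_n)=G_n(\theta_0)+\Gamma(\theta_n-\theta_0)+o_P(\|\theta_n-\theta_0\|).\tag{A.7}$$

The point $\theta^*=\theta_0-\Gamma^{-1}G_n(\theta_0)$ lies in $\Theta$ with probability tending to one. By (A.6) and (A.7), $G_n(\theta^*)=o_P(n^{-1/2})$, so by minimality $G_n(\hat\theta)=o_P(n^{-1/2})$ too. Taking $\theta_n=\hat\theta$ in (A.7) gives first $\hat\theta-\theta_0=O_P(n^{-1/2})$ and then

$$n^{1/2}(\hat\theta-\theta_0)=-\Gamma^{-1}n^{1/2}G_n(\theta_0)+o_P(1).$$

Together with (A.6), this proves the theorem. ∎

## References

Akritas, M.G. and Van Keilegom, I. (2001). Non-parametric estimation of the residual distribution. *Scand. J. Statist.*, **28**, 549–567.

Bahadur, R.R. (1966). A note on quantiles in large samples. *Ann. Math. Statist.*, **37**, 577–580.

Braekers, R. and Van Keilegom, I. (2009). Flexible modeling based on copulas in nonparametric median regression. *J. Multiv. Anal.*, **100**, 1270–1281. Formulas and numbering are quoted from the peer-reviewed author version of September 23, 2008.

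Chatterjee, S., Diaconis, P. and Holmes, S. (2025). Estimating the size of a set using cascading exclusion. arXiv:2508.05901.

Chen, Q., Syrgkanis, V. and Austern, M. (2022). Debiased machine learning without sample-splitting for stable estimators. *Adv. Neural Inf. Process. Syst.*, **35**. arXiv:2206.01825.

Chen, X., Linton, O. and Van Keilegom, I. (2003). Estimation of semiparametric models when the criterion function is not smooth. *Econometrica*, **71**, 1591–1608.

Genest, C., Ghoudi, K. and Rivest, L.-P. (1995). A semiparametric estimation procedure of dependence parameters in multivariate families of distributions. *Biometrika*, **82**, 543–552.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.*, **19**, 293–325.

Müller, U.U., Schick, A. and Wefelmeyer, W. (2004). Estimating the error distribution function in nonparametric regression. Technical report, arXiv:1810.01645.

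Omelka, M., Hudecová, Š. and Neumeyer, N. (2019). Maximum pseudo-likelihood estimation based on estimated residuals in copula semiparametric models. arXiv:1903.04221.

Pakes, A. and Pollard, D. (1989). Simulation and the asymptotics of optimization estimators. *Econometrica*, **57**, 1027–1057.

Powell, J.L., Stock, J.H. and Stoker, T.M. (1989). Semiparametric estimation of index coefficients. *Econometrica*, **57**, 1403–1430.

Rogers, W.H. and Wagner, T.J. (1978). A finite sample distribution-free performance bound for local discrimination rules. *Ann. Statist.*, **6**, 506–514.

Schick, A. (1987). A note on the construction of asymptotically linear estimators. *J. Statist. Plann. Inference*, **16**, 89–105.
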